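# Risk measures with universal certificates: A characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision is computed by minimizing a risk measure of $N$ independent and identically distributed convex costs in $d$ variables, and the $r$th largest observed cost is reported as a threshold. For the expected shortfall and a suitable $r$, the probability that a new cost exceeds the threshold is known to have the same Beta distribution in all non-degenerate problems with a unique solution. We find all the symmetric, monotone and cash-additive risk measures with this property. They are the convex measures that depend only on the $r-d$ largest costs. Every other measure gives a biased threshold in some linear portfolio problem. We then ask when the bias disappears in large samples. For distortion measures made of an almost everywhere continuous density and finitely many atoms, the threshold at tail level $p$ is asymptotically valid, uniformly over such problems in a fixed dimension, if and only if the density is nonincreasing and vanishes beyond $p$. In particular, the range value at risk keeps a constant worst-case bias, even with one decision variable and smooth, strongly convex costs, at levels where both the value at risk and the expected shortfall are asymptotically valid.

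**Keywords:** Stochastic programming; Scenario approach; Risk measures; Expected shortfall; Distribution-free certificates

## 1. Introduction

This paper is about the data-driven decision problem

$$x_N^*=\arg\min_{x\in\mathcal X}\ \rho\big(L(x,\delta_1),\dots,L(x,\delta_N)\big).\tag{1}$$

Here $\mathcal X\subset\mathbb R^d$ is compact and convex, the costs $L(\cdot,\delta)$ are convex, and the scenarios $\delta_1,\dots,\delta_N$ are drawn independently from an unknown probability $\mathsf P$. The risk measure $\rho$ condenses the $N$ costs into one number.

After solving (1), the user reads off the $r$th largest observed cost $L_{(r)}(x_N^*)$ and wants to know how often it will be exceeded in the future. This is the *probability of shortfall*

$$\mathrm{PS}_r:=\mathsf P\{\delta:\ L(x_N^*,\delta)>L_{(r)}(x_N^*)\}.\tag{2}$$

**Example 1.1 (Portfolio optimization).** An investor divides one unit of capital among $d+1$ assets, and $L(x,\delta_i)$ is the loss of portfolio $x$ on day $i$. The investor may minimize the average of the $k$ worst losses, which is the expected shortfall (ES), or the $k$th worst loss, which is the value at risk (VaR). Other options are to weight the worst days unequally, to drop a few of them as outliers, or to add the mean loss to the objective. For which of these choices can the same $N$ days also be trusted to assess the portfolio?

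If the decision is fixed in advance and the cost has no point masses, then $\mathrm{PS}_r$ has the $\mathrm{Beta}(r,N+1-r)$ distribution. Ramponi and Campi (2018) showed that this law survives optimization when $\rho$ is ES and $r=k+d$. They also showed that it fails for VaR, and in a footnote they described their result as specific to ES. This leaves two questions. Which risk measures have such a certificate? When the exact law fails, is the failure only a small-sample effect?

We answer the first question for all symmetric, monotone and cash-additive measures, and the second for a large class of distortion measures. Throughout, problems are assumed to be non-degenerate and to have a unique solution.

**Exact certificates (Theorem 3.1).** The distribution of $\mathrm{PS}_r$ is the same in all problems of dimension $d$ if and only if $\rho$ is convex and depends only on the $r-d$ largest costs. For every other $\rho$, there is a portfolio problem in which $\mathsf E[\mathrm{PS}_r]>r/(N+1)$. Convexity of a risk measure is usually justified by diversification or by ease of computation. Here it is forced by a statistical requirement alone.

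**Approximate certificates (Theorem 4.1).** Suppose that $\rho$ weights the ranks, from the worst cost to the best, by an almost everywhere continuous density plus finitely many atoms, and let $r=\lceil pN\rceil$. For fixed $d$, the bound $\mathrm{PS}_r\le p+o(1)$ holds in probability, uniformly over problems, if and only if the density is nonincreasing and vanishes beyond $p$. The atoms play no role.

One consequence concerns the trimming of outliers. If a fixed fraction of the worst scenarios is dropped from ES, a worst-case bias appears that does not vanish as $N$ grows, even for $d=1$. The examples that show this have nonlinear costs and depend on $N$.

### 1.1. Structure of the paper

Section 2 sets up the problem and discusses earlier work. Section 3 characterizes the risk measures with an exact certificate, and Section 4 treats large samples. Section 5 applies the results to common risk measures. Section 6 concludes.

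## 2. Definitions and position of the problem

For $v\in\mathbb R^N$, let $v_{(1)}\ge\dots\ge v_{(N)}$ be its ordered entries. A *risk measure* is a function $\rho:\mathbb R^N\to\mathbb R$ that is

1. symmetric in its arguments;
2. nondecreasing in each argument;
3. cash-additive, that is, $\rho(v_1+c,\dots,v_N+c)=\rho(v)+c$.

Convexity is not assumed. Properties 2 and 3 make $\rho$ 1-Lipschitz in the maximum norm.

The *depth* of $\rho$ is the least $k\ge1$ such that $\rho(v)$ is determined by $v_{(1)},\dots,v_{(k)}$. If $k$ lies between the depth and $N$, define

$$\rho_k(u):=\rho(u,w,\dots,w),\qquad u\in\mathbb R^k,$$

where $w$ is any number not exceeding $\min_i u_i$. Then $\rho_k$ is a risk measure on $\mathbb R^k$, and

$$\rho(v)=\max_{|J|=k}\rho_k\big((v_j)_{j\in J}\big).\tag{3}$$

It follows that $\rho$ is convex if and only if $\rho_k$ is.

**Example 2.1 (Rank weights).** Let $\rho(v)=\sum_iq_iv_{(i)}$, where $q_i\ge0$ and $\sum_iq_i=1$. The depth is the last index with $q_i>0$. It is well known that $\rho$ is convex if and only if $q_1\ge\dots\ge q_N$ (Acerbi, 2002). ES puts equal weights on the first $k$ ranks, and VaR puts all the weight on rank $k$.

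A *problem in dimension* $d\ge1$ consists of a nonempty compact convex set $\mathcal X\subset\mathbb R^d$, a probability $\mathsf P$, and a cost $L(x,\delta)$ that is measurable in $\delta$ and continuous and convex in $x$. We write $L_i(x):=L(x,\delta_i)$. The problem is *regular* if it satisfies the following two conditions, which are adapted from Ramponi and Campi (2018).

**Assumption 2.1.** Almost surely, there is no $x\in\mathcal X$ at which $d+2$ independently sampled costs take the same value.

**Assumption 2.2.** Almost surely, Problem (1) has a unique minimizer.

Assumption 2.1 implies that $L(x,\cdot)$ has no point masses for any fixed $x$.

A *portfolio problem* is one in which $\mathcal X$ is the simplex $\Sigma:=\{x\in\mathbb R^d:x_j\ge0,\ \sum_jx_j\le1\}$ and $L(x,\delta)=\xi+\zeta\cdot x$, where $\delta=(\xi,\zeta)$ has a density on $\mathbb R^{d+1}$. This is Example 1.1 with asset losses $\xi,\xi+\zeta_1,\dots,\xi+\zeta_d$.

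### 2.1. Comparison with earlier results

Exact laws for convex scenario programs go back to Campi and Garatti (2008). Carè, Garatti, and Campi (2015) found the joint law of the probabilities (2) at ranks $r\ge d+1$ when $\rho$ is the maximum. Ramponi and Campi (2018) treated ES at rank $k+d$, and Arici et al. (2021) developed the theory for ES further. Calafiore (2026a) gives abstract conditions on a decision rule under which a Beta law holds.

The sufficiency half of Theorem 3.1 belongs to this line of work, and we prove it by the moment argument of Campi and Garatti and of Ramponi and Campi. The new part is the converse, which recovers the shape of the objective from the law of $\mathrm{PS}_r$. Its proof counts leave-one-out exceedances, a standard device used for example by Barber et al. (2021). Its use of costs with opposite slopes was suggested by the VaR example of Ramponi and Campi.

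Other results give bounds in place of exact laws. Campi and Garatti (2011) cover VaR by discarding scenarios. Garatti and Campi (2022), Carè, Campi, and Garatti (2026), and Calafiore (2026b) bound the risk through the number of scenarios needed to reproduce a decision. These bounds do not say which risk measures lose their calibration in a fixed dimension, which is the subject of Theorem 4.1. Its counterexamples let the decision encode information about the sample. This is a familiar idea in lower bounds, see for example Bian and Barber (2023). Here the encoding has to be carried out by Problem (1) itself, with convex costs in one variable.

In the theory of risk measures, Liu and Wang (2021) study measures that depend only on a tail, and Wang and Zitikis (2021) derive ES from economic axioms. Cont, Deguest, and Scandolo (2010) proposed trimmed tail averages because they can be estimated robustly. Embrechts, Schied, and Wang (2022) showed that optimization can reverse such robustness comparisons, in a setting concerned with perturbations of the model. Finally, the preprint arXiv:2612.14483 characterizes the risk functionals that conformal calibration can control. There the functional is the quantity being certified, whereas here it is the objective.

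## 3. Exact certificates

We first show that the mean of $\mathrm{PS}_r$ is never smaller than for a fixed decision (Proposition 3.1). We then prove the Beta law for convex measures of small depth (Proposition 3.2) and construct a strictly larger mean in all other cases (Propositions 3.3 and 3.4).

The following lemma provides regular problems.

**Lemma 3.1.** *Let $f_1,\dots,f_n$ be Lipschitz convex functions on $\mathcal X$. Let $\delta=(J,\xi,\zeta)$, where $J\in\{1,\dots,n\}$ and $(\xi,\zeta)$ has a density on $\mathbb R^{d+1}$ given $J$. Then the problem with cost $L(x,\delta)=f_J(x)+\xi+\zeta\cdot x$ is regular for every risk measure. In particular, portfolio problems are regular.*

**Proof.** Fix the indices $J_i$ and the slopes $\zeta_i$. If $d+2$ costs meet, then $(\xi_i-\xi_{d+2})_{i\le d+1}$ lies in a fixed Lipschitz image of $\mathcal X$ in $\mathbb R^{d+1}$. This image has Lebesgue measure zero, so Assumption 2.1 holds.

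Let $F$ be the objective in (1). By cash additivity, adding the same vector $w$ to all the slopes turns $F(x)$ into $F(x)+w\cdot x$. The optimal value is a concave function of $w$, and every minimizer is a supergradient of it. A finite concave function is differentiable almost everywhere, so the minimizer is unique for almost every $w$. Fubini's theorem gives Assumption 2.2. □

Now draw $N+1$ scenarios, and let $x^{i}$ be the solution of (1) when scenario $i$ is left out. Let $C$ be the number of indices $i$ for which $L_i(x^i)$ exceeds the $r$th largest of the other costs at $x^i$. By symmetry,

$$\mathsf E[C]=(N+1)\,\mathsf E[\mathrm{PS}_r].\tag{4}$$

**Proposition 3.1.** *For every risk measure, every regular problem and every $1\le r\le N$, we have $C\ge r$ almost surely. Hence $\mathsf E[\mathrm{PS}_r]\ge r/(N+1)$.*

**Proof.** Let $m_i$ be the optimal value when scenario $i$ is left out. Arrange the indices by increasing $m_i$, breaking ties by decreasing $L_i(x^i)$.

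Suppose that $j\ne i$ and $L_j(x^i)\ge L_i(x^i)$. The inequality is almost surely strict, because $\delta_i$ is independent of the other scenarios and the costs have no point masses. Replacing $L_j(x^i)$ by the smaller number $L_i(x^i)$ does not increase $\rho$, so $m_j\le m_i$. If $m_j=m_i$, then $x^i$ also solves the problem without $j$. Uniqueness then gives $x^j=x^i$, and so $L_j(x^j)>L_i(x^i)$. In both cases $j$ precedes $i$.

Each of the first $r$ indices has fewer than $r$ predecessors, and is therefore counted in $C$. □

The next proposition allows the objective to depend directly on $x$, which will be needed in Section 4.

**Proposition 3.2.** *Let $\Phi:\mathcal X\times\mathbb R^k\to\mathbb R$ be continuous and convex, and let it be symmetric and nondecreasing in its last $k$ arguments. Let $x_N^*$ be the minimizer of least norm of $\Phi(x,L_{(1)}(x),\dots,L_{(k)}(x))$. If Assumption 2.1 holds and $k+d\le r\le N$, then $\mathrm{PS}_r$ has the $\mathrm{Beta}(r,N+1-r)$ distribution.*

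**Proof.** Fix $\lambda>0$. For a finite set $S$ of at least $k$ scenario indices, let $x_S$ be the minimizer of the strictly convex function

$$F_S(x):=\lambda\|x\|^2+\max_{J\subseteq S,\ |J|=k}\Phi\big(x,(L_j(x))_{j\in J}\big).$$

Suppose that $I\subseteq S$, $|I|\ge k$, and at some point $x$ all the costs in $S\setminus I$ lie strictly below the $k$th largest cost in $I$. Then $F_I=F_S$ near $x$, and convexity gives

$$x=x_I\iff x=x_S.\tag{5}$$

Let $|S|>r$. We claim that the costs of ranks $r$ and $r+1$ at $x_S$ are almost surely different. Suppose that they are equal, and call their indices $i$ and $j$. At most $d+1$ costs share their value, and $r+1-d>k$, so this value is strictly below the $k$th largest. By (5), $x_S=x_{S\setminus\{j\}}$. Thus $L_j(x_{S\setminus\{j\}})=L_i(x_{S\setminus\{j\}})$, an event of probability zero. This proves the claim.

For $I\subseteq S$ with $|I|=r$, put

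$$\ell_I:=\min_{i\in I}L_i(x_I),\qquad V_I:=\mathsf P\{\delta:L(x_I,\delta)>\ell_I\}.$$

Let $\mathcal E_I$ be the event that $L_j(x_I)<\ell_I$ for all $j\in S\setminus I$. By (5) and the claim, almost surely exactly one of these events occurs. It is the one for which $I$ indexes the $r$ largest costs at $x_S$, and on it $x_I=x_S$. Taking $|S|=n$ gives

$$\binom nr\,\mathsf E\big[(1-V_I)^{n-r}\big]=1\qquad\text{for all }n\ge r.$$

The density $rv^{r-1}$ on $[0,1]$ satisfies these equations. Since moments determine a distribution on $[0,1]$, it is the density of $V_I$. With $|S|=N$, the regularized solution therefore satisfies

$$\mathsf P^N\{\mathrm{PS}_r\le\varepsilon\}=\binom Nr\int_0^\varepsilon(1-v)^{N-r}\,rv^{r-1}\,dv,$$

which is the stated Beta law.

As $\lambda\downarrow0$, the regularized solution tends to the minimizer of least norm. The function $L(x,\delta)-L_{(r)}(x)$ is continuous in $x$, and at the limit point it is nonzero for almost every $\delta$. By dominated convergence the probabilities of shortfall converge, so the law passes to the limit. □

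For the converse, consider a list $f_1,\dots,f_{N+1}$ of affine functions on $\Sigma$. Call $f_i$ *exposed* if, at every minimizer $x$ of $\rho((f_j(x))_{j\ne i})$, fewer than $r$ of the other values $f_j(x)$ are greater than or equal to $f_i(x)$.

**Lemma 3.2.** *If some list has at least $r+1$ exposed members, then there is a portfolio problem with $\mathsf E[\mathrm{PS}_r]>r/(N+1)$.*

**Proof.** An exposed member stays exposed under all sufficiently small perturbations of the list. Otherwise there would be perturbations tending to zero, with minimizers at which that member does not exceed the $r$th largest of the others. A limit point of these minimizers would be a minimizer for the original list with the same property, a contradiction.

Let $L$ be a uniformly chosen member of the list plus an affine function whose coefficients are uniform in a small cube. This is a portfolio problem. With positive probability, $N+1$ scenarios use each member exactly once, and then $C\ge r+1$. Since $C\ge r$ almost surely, (4) gives the result. □

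**Proposition 3.3.** *If $\rho$ has depth $k>r-d$, then some list has at least $r+1$ exposed members.*

**Proof.** Put $j:=\min\{k,r\}$ and $e:=r-j+1$, so that $1\le e\le d$. The $j-1$ largest entries do not determine $\rho$; for $j=1$ this holds because $\rho$ is not constant. Hence there are two vectors with different values of $\rho$ whose $j-1$ largest entries form the same vector $t$. By continuity, we may raise $t$ slightly so that some number $H$ lies strictly below all entries of $t$ and strictly above all remaining entries of both vectors.

We claim that there are a vector $b\in(-\infty,H)^{N-r}$, a number $w<H$, and a continuous nondecreasing function $G$ with $G(w)<G(H)$ such that

$$\rho(t,b,u_1,\dots,u_e)=G(\max_iu_i)\qquad\text{for }u\in[w,H]^e.\tag{6}$$

- If $j=r$, then $e=1$. Pass from one vector to the other by changing the remaining entries one at a time. Some step changes $\rho$. Let $w$ be the smaller of the two values exchanged at that step, let $b$ contain the other $N-r$ remaining entries, and put $G(u):=\rho(t,b,u)$.
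- If $j=k<r$, let $w$ be the smaller of the $k$th largest entries of the two vectors. Put $b:=(w,\dots,w)$ and $G(u):=\rho_k(t,u)$.

This proves the claim. Keeping $b$ fixed, increase $w$ to the last point at which $G$ equals $G(w)$. Then $G(u)>G(w)$ for all $u\in(w,H]$.

Define $y_i(x):=x_i$ for $1\le i\le e$ and $y_0(x):=1-x_1-\dots-x_e$. On $\Sigma$ these functions are nonnegative, their sum is one, and each attains the value one. Form the list from the constants in $t$ and $b$ and the functions

$$W_i:=w+(H-w)y_i,\qquad i=0,\dots,e.$$

It has $(j-1)+(N-r)+(e+1)=N+1$ members.

By (6), when $W_i$ is left out the minimizers are exactly the points with $y_i=1$. At these points $W_i=H$, and only the $j-1<r$ entries of $t$ are as large. So every $W_i$ is exposed. The entries of $t$ are exposed too, because they exceed all members outside $t$ everywhere. This gives $(e+1)+(j-1)=r+1$ exposed members. □

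**Proposition 3.4.** *If $\rho$ has depth at most $r-1$ and is not convex, then some list has at least $r+1$ exposed members.*

**Proof.** By (3), $\rho_{r-1}$ is not convex. So there is an affine path $t(s)\in\mathbb R^{r-1}$, $s\in[0,1]$, along which $g(s):=\rho_{r-1}(t(s))$ lies above its chord at some point $s_0$. After a small perturbation the entries of $t(0)$ are distinct, and then $t(s)$ has equal entries for only finitely many $s$. Subtracting the chord from every entry gives $g(0)=g(1)=0<g(s_0)$.

For $y\in(0,g(s_0))$, consider the component of $\{g>y\}$ that contains $s_0$. The function $g$ equals $y$ at both of its endpoints. Hence, for all but finitely many $y$, the entries of $t$ are distinct at both endpoints. Choose such a $y$, rescale the component to $(0,1)$, and subtract $y$ from every entry. We now have

$$g(0)=g(1)=0,\qquad g>0\text{ on }(0,1),$$

and each of $t(0)$ and $t(1)$ has distinct entries.

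Choose $B$ with $|t_i(s)|<B$ for all $i$ and $s$, and put $s:=x_1$. Form the list from the $r-1$ functions $t_i(s)$, from $N-r$ constants equal to $-B$, and from

$$W_0(s):=B-4Bs,\qquad W_1(s):=B-4B(1-s).$$

Leave out $W_0$. By (3) the objective is at least $g(s)$, and at $s=0$ it equals zero. At $s=1$, the $r-1$ largest values are $B,t_{(1)}(1),\dots,t_{(r-2)}(1)$. They strictly exceed $t_{(1)}(1),\dots,t_{(r-1)}(1)$ term by term, so monotonicity and cash additivity make the objective positive. All minimizers therefore have $s=0$, where $W_0$ is the strictly largest member. Thus $W_0$ is exposed, and the same argument applies to $W_1$.

At any $s$, at most one of $W_0,W_1$ exceeds $-B$. Hence at most $r-1$ other members are as large as a given $t_i(s)$, and every $t_i$ is exposed. This gives $r+1$ exposed members. □

We can now state the first main result.

**Theorem 3.1.** *Let $\rho$ be a risk measure on $\mathbb R^N$, let $d\ge1$, and let $1\le r\le N$. The following are equivalent.*

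*(a) In every regular problem in dimension $d$, $\mathrm{PS}_r$ has the $\mathrm{Beta}(r,N+1-r)$ distribution.*

*(b) The distribution of $\mathrm{PS}_r$ is the same in all portfolio problems in dimension $d$.*

*(c) In every portfolio problem in dimension $d$, $\mathsf E[\mathrm{PS}_r]\le r/(N+1)$.*

*(d) The measure $\rho$ is convex and has depth at most $r-d$.*

**Proof.** Condition (d) implies (a) by Proposition 3.2 with $k=r-d$ and $\Phi(x,u)=\rho_k(u)$. Condition (a) implies (b) by Lemma 3.1.

Assume (b), and take $(\xi,\zeta)$ uniform on $[0,1]\times[1,2]^d$. Every cost satisfies $L_i(x)\ge L_i(0)+\sum_jx_j$, so $x_N^*=0$. Then $\mathrm{PS}_r=1-\xi_{(r)}$, which has mean $r/(N+1)$. This gives (c).

Finally, assume (c). Lemma 3.2 and Proposition 3.3 show that the depth is at most $r-d$. Since $r-d\le r-1$, Lemma 3.2 and Proposition 3.4 show that $\rho$ is convex. □

The Beta law is therefore not specific to ES. The theorem also shows that, for ES, no rank smaller than $k+d$ has a universal law. What singles out ES is the following extremal property, which parallels its minimality among coherent tail measures (Liu and Wang, 2021).

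**Corollary 3.1.** *Let $k:=r-d\ge1$. If $\rho(0)=0$ and $\rho$ satisfies the conditions of Theorem 3.1, then*

$$\frac1k\sum_{i=1}^kv_{(i)}\ \le\ \rho(v)\ \le\ v_{(1)}\qquad\text{for all }v\in\mathbb R^N.$$

*Both bounds satisfy those conditions. Thus ES is the smallest normalized risk measure with a universal law at rank $r$.*

**Proof.** Let $u:=(v_{(1)},\dots,v_{(k)})$, and let $\bar u$ be its average. Averaging over the permutations of $u$ and using convexity gives $\rho(v)=\rho_k(u)\ge\rho_k(\bar u,\dots,\bar u)=\bar u$. The upper bound follows from monotonicity and cash additivity. Both bounds are convex and have depth at most $k$. □

## 4. Certificates for large samples

Theorem 3.1 says nothing about the size of the bias. To study it as $N$ grows, we need a risk measure for every $N$. Let $\mu$ be a probability measure on $(0,1]$, and define the *distortion measure*

$$\rho(v)=\sum_{i=1}^Nq_iv_{(i)},\qquad q_i:=\mu\big((\tfrac{i-1}N,\tfrac iN]\big).\tag{7}$$

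**Assumption 4.1.** The measure $\mu$ is the sum of an almost everywhere continuous density $\varphi\ge0$ and of $A\ge0$ atoms, with masses $c_1,\dots,c_A$ at points $s_1,\dots,s_A$.

We call $\varphi$ nonincreasing if it agrees almost everywhere with a nonincreasing function. Let $\alpha$ be the least number in $[0,1]$ such that $\varphi=0$ almost everywhere on $(\alpha,1]$.

Fix $d\ge1$ and $p\in(0,1)$, and put $r:=\lceil pN\rceil$. The best level that can be certified for this threshold in large samples is

$$R(p):=\inf\Big\{\varepsilon\in[0,1]:\ \lim_{N\to\infty}\ \sup\ \mathsf P^N\{\mathrm{PS}_r>\varepsilon\}=0\Big\},$$

where the supremum is over regular problems in dimension $d$. Problems with a fixed decision show that $R(p)\ge p$. We call the threshold *asymptotically valid* if $R(p)=p$.

### 4.1. Nonincreasing densities

The atoms can make $\rho$ non-convex. The next result shows that they cost only a polynomial factor in the confidence.

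**Proposition 4.1.** *Let Assumption 4.1 hold with $\varphi$ nonincreasing. Put $k:=\max\{1,\lceil\alpha N\rceil\}$, $r':=\max\{r,k+d\}$ and $\ell:=A(d+1)$. If $r'\le N-\ell$, then in every regular problem and for every $\varepsilon\in(0,1)$,*

$$\mathsf P^N\{\mathrm{PS}_r>\varepsilon\}\le N^{\ell}\sum_{i=0}^{r'-1}\binom{N-\ell}{i}\varepsilon^i(1-\varepsilon)^{N-\ell-i}.\tag{8}$$

**Proof.** The objective is $S(x)+\sum_ac_aL_{(j_a)}(x)$, where $j_a:=\lceil s_aN\rceil$ and $S$ is the contribution of $\varphi$. This contribution is a convex, symmetric and nondecreasing function of the costs, and it depends only on the $k$ largest.

Let $E_a$ index the $N-j_a+1$ smallest costs at $x_N^*$. Then $\max_{i\in E_a}L_i\ge L_{(j_a)}$ everywhere, with equality at $x_N^*$. So $x_N^*$ is the unique minimizer of $S+\sum_ac_a\max_{i\in E_a}L_i$.

Let $B_a\subseteq E_a$ contain the indices that attain this maximum at $x_N^*$. By Assumption 2.1, $1\le|B_a|\le d+1$. Replacing $E_a$ by $B_a$ changes nothing near $x_N^*$. By convexity, $x_N^*$ is therefore the unique minimizer of

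$$S(x)+\sum_ac_a\max_{i\in B_a}L_i(x).\tag{9}$$

There are at most $N^\ell$ possible families $(B_1,\dots,B_A)$. Fix one of them, and condition on the scenarios in its union $B$. In the remaining $N-|B|$ scenarios, (9) has the form required by Proposition 3.2. At its minimizer of least norm, let $V$ be the probability of exceeding the $r'$th largest remaining cost. Then $V$ has the $\mathrm{Beta}(r',N-|B|+1-r')$ distribution. Since $|B|\le\ell$, the probability that $V>\varepsilon$ is at most the binomial sum in (8).

For the family that actually occurs, this minimizer is $x_N^*$, and the $r'$th largest remaining cost is at most $L_{(r)}(x_N^*)$. Hence $\mathrm{PS}_r\le V$ for that family. A union bound completes the proof. □

### 4.2. Convex costs with many minimizers

The lower bounds use $d=1$. To see the idea, suppose that two costs with values $y$ and $-y$ take the first and the last rank in a group of otherwise equal costs. If the last rank has the larger weight, their contribution is a negative multiple of $|y|$. This splits a parabola into two equally deep wells. Repeating the split at finer scales produces exponentially many minimizers.

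Fix $N$, the weights $q_i$, and a number $M$ of levels. Let

$$D:=\Big\{\sum_i\epsilon_iq_i:\ \epsilon_i\in\{-1,0,1\}\Big\}\subset[-1,1],$$

and let $\kappa\in(0,1]$ be the smallest distance between distinct points of $D$.

Choose $K\ge4$ and a smooth odd function $\psi$ that vanishes outside $[-K,K]$ and satisfies

$$\psi(s)=s\ \text{ for }|s|\le2,\qquad0\le\psi(s)\le s\ \text{ for }s\ge0,\qquad|\psi''|\le\tfrac14.$$

The product of $s$ and a sufficiently wide smooth cutoff has these properties. Put $\omega:=\kappa^2/64$ and $\theta:=\omega/(K+1)$.

For $0\le m\le M$ and $t\in D^m$, define a center and a cell by

$$z(t):=\sum_{l=1}^m\theta^lt_l,\qquad I(t):=\{x:\ |x-z(t)|\le\kappa\theta^m/2\}.$$

The decision set is $\mathcal X:=I(\emptyset)=[-\kappa/2,\kappa/2]$. For $1\le m\le M$, define the *level functions*

$$h_m^\pm(x):=\theta^{2m}\Big(\omega\pm\sum_{t\in D^{m-1}}\psi\big(\theta^{-m}(x-z(t))\big)\Big).$$

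Distinct centers of length $m$ are at least $\kappa\theta^m$ apart. This is clear if they differ only in the last coordinate. If they first differ in coordinate $l<m$, their distance is at least $(\kappa-4\theta)\theta^l\ge\kappa\theta^m$.

Since $K\theta<\kappa/2$, the summands in $h_m^\pm$ have disjoint supports, and on $I(t)$ only the summand indexed by $t$ can be nonzero. The cells are nested: $I(t,t_m)\subset I(t)$. Moreover,

$$|(h_l^\pm)''|\le\tfrac14,\qquad|h_l^\pm|\le\omega\,\theta^{2m}\quad\text{for }l>m\ge0.\tag{10}$$

Consider a sample of $N$ costs of the form $x^2/2+h(x)$, where each $h$ is a level function or one of the constants $1,0,-1$. Let $n_m^\pm$ be the number of copies of $h_m^\pm$, and let $n$ be the total number of level functions in the sample. The level functions and the zero functions together occupy the same interval of ranks at every $x$. Call the first $n$ ranks of this interval the *upper zone*, and the last $n$ ranks the *lower zone*.

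**Lemma 4.1.** *Suppose that all weights in the lower zone are positive. If the sample contains some $h_m^-$, suppose also that they all exceed every weight in the upper zone. Then the minimizers of (1) are exactly the points $z(t)$ with $t\in T_1\times\dots\times T_M$, where $T_m\subset D$ consists of*

*(i) the number $0$, if $n_m^+=n_m^-=0$;*

*(ii) one negative number, if $n_m^+>n_m^-$;*

*(iii) one positive number, if $n_m^+<n_m^-$;*

*(iv) two opposite nonzero numbers, if $n_m^+=n_m^-\ge1$.*

*At every minimizer, $h_m^+>0$ in case (i) and $h_m^+<0$ in case (ii).*

**Proof.** Let $F$ be the objective. We prove by induction on $m$ that all minimizers lie in the cells $I(t)$ with $t\in T_1\times\dots\times T_m$, and that on each such cell

$$F(x)=C_m+\tfrac12(x-z(t))^2+S_m(x).\tag{11}$$

Here $S_m$ is the rank-weighted sum of the zero functions and of the level functions with index greater than $m$, over an interval of remaining ranks. Neither this interval nor the constant $C_m$ depends on $t$. The statement is clear for $m=0$.

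Assume it for $m-1$. Fix one of its cells $I(t)$, and write $x=z(t)+\theta^ms$. Let $Q_{\rm up}(j)$ and $Q_{\rm low}(j)$ be the sums of the first $j$ and of the last $j$ remaining weights. Put

$$\tau^+:=Q_{\rm low}(n_m^-)-Q_{\rm up}(n_m^+),\qquad\tau^-:=Q_{\rm low}(n_m^+)-Q_{\rm up}(n_m^-).$$

Both numbers belong to $D$, and the sums involve only weights from the respective zones. Let $\tau:=\max\{\tau^+,\tau^-\}$. Call a sign $\sigma$ *winning* if $\tau^\sigma=\tau$, and set $T_m:=\{\sigma\tau:\sigma\text{ is winning}\}$.

In case (i), $\tau=0$. In the other cases the hypotheses give $\tau>0$, and so $\tau\ge\kappa$. They also show that only the negative sign wins in case (ii) and only the positive sign wins in case (iii). Both signs win in case (iv). Thus $T_m$ has the stated form.

*Location of the minimizers.* Replace $h_m^\pm$ by $\pm\theta^{2m}\psi(s)$ and all later level functions by zero. By (10), no value changes by more than $\omega\theta^{2m}$. Since the weights sum to at most one,

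$$\big|\theta^{-2m}(F(x)-C_{m-1})-\Gamma(s)\big|\le\omega,\qquad\Gamma(s):=\tfrac12s^2-\tau^{\operatorname{sign}s}|\psi(s)|.$$

On a winning side, $\Gamma(s)\ge-\tau^2/2+(|s|-\tau)^2/2$, with equality at $|s|=\tau$. On a losing side the coefficient is at most $\tau-\kappa$, so

$$\Gamma(s)\ge-(\tau-\kappa)^2/2\ge-\tau^2/2+\kappa^2/2.$$

A minimizer of $F$ in $I(t)$ must satisfy $\Gamma(s)\le-\tau^2/2+2\omega$. Since $2\omega=\kappa^2/32$, its coordinate $s$ is within $\kappa/4$ of some $t_m\in T_m$. The minimizer therefore lies in $I(t,t_m)$.

*Form of the objective.* In case (i), formula (11) carries over unchanged. In the other cases, on $I(t,t_m)$ the number $s$ has the sign of $t_m$ and $\kappa/2\le|s|\le3/2$. The functions of level $m$ equal $\theta^{2m}(\omega\pm s)$ there. By (10), they are larger in absolute value than all later level functions.

They therefore take the first $\min\{n_m^+,n_m^-\}$ and the last $\max\{n_m^+,n_m^-\}$ of the remaining ranks. Their contribution is $-\theta^{2m}t_ms$ plus a constant. The ranks used and the constant are the same for all choices of $t$ and $t_m$. Completing the square gives (11) for $m$.

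Finally $S_M=0$, so (11) identifies the minimizers. At a minimizer, case (i) gives $|s|\le2\theta<\omega$, and hence $h_m^+>0$. Case (ii) gives $s\le-\kappa/2<-\omega$, and hence $h_m^+<0$. □

These problems have finitely many possible costs, which we call *types*, so they are degenerate. The next lemma makes them regular. We write $o_P(1)$ for a term that tends to zero in probability as $N\to\infty$.

**Lemma 4.2.** *For each $N$, consider a distribution on finitely many smooth convex types on a compact interval, one of which is called the reference type. Suppose that, with probability tending to one, Problem (1) has a unique minimizer $x^\circ$, no other type ties with the reference type at $x^\circ$, and the $r$th largest sampled cost at $x^\circ$ is of the reference type.*

*Let $\pi$ and $\hat\pi$ be the probability and the sample frequency of the types that lie above the reference type at $x^\circ$. Then adding small random affine terms to the costs gives regular problems with*

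$$\mathrm{PS}_r=p+\pi-\hat\pi+o_P(1).$$

**Proof.** Add $\eta(\xi+\zeta x)$ to each cost, where $(\xi,\zeta)$ is uniform on $[0,1]^2$ and independent of the type. The problem is regular by Lemma 3.1.

For fixed $N$ there are finitely many samples of types. For each sample with a unique minimizer $x^\circ$, the new minimizer tends to $x^\circ$ as $\eta\downarrow0$, uniformly in the noise. We can therefore choose $\eta$, depending on $N$, so that every strict inequality between two types at $x^\circ$ also holds at $x_N^*$, whatever their noise terms.

On the event in the hypothesis, a cost then exceeds the threshold in exactly two cases. Either its type lies above the reference type, or it has the reference type and $(\xi,\zeta)$ lies in a certain half-plane. Half-planes intersected with a fixed event form a class of bounded VC dimension. Their sample frequencies thus converge to their probabilities uniformly, at a rate that does not depend on the distribution (Vapnik and Chervonenkis, 1971).

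Hence $\mathrm{PS}_r$ differs from the sample frequency of exceedances by $\pi-\hat\pi+o_P(1)$. By Assumption 2.1, that frequency is $r/N+O(1/N)$. □

### 4.3. Two sources of persistent bias

The first source is a positive density at ranks beyond the threshold.

**Proposition 4.2.** *Let $p\le u<v\le1$, and suppose that $\varphi>0$ almost everywhere on $(u,v)$. Then $R(p)\ge p+v-u$.*

**Proof.** Fix $0<\gamma<(v-u)/2$ and take $M:=N^2$. Use costs $x^2/2+h$ with the following distribution.

| $h$ | Probability |
|---|---|
| $0$ (reference type) | $u+\gamma$ |
| $h_m^+$, for each $m\le M$ | $(v-u-2\gamma)/M$ |
| $-1$ | $1-v+\gamma$ |

The lower zone runs from rank $(u+\gamma+o_P(1))N$ to rank $(v-\gamma+o_P(1))N$. With probability tending to one, its weights are positive and the sample contains at least $r$ zero functions.

Lemma 4.1 then gives a unique minimizer. At this point the sampled level functions are negative and the unsampled ones are positive. So Lemma 4.2 applies, with $\hat\pi=0$ and $\pi\ge(v-u-2\gamma)(1-1/N)$.

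A problem on an interval is also a problem in dimension $d$, with $\mathcal X$ a segment. Letting $\gamma\downarrow0$ gives the result. □

The second source is an increase of the density. It acts even when all the weight lies well above the threshold.

**Proposition 4.3.** *Let $u<v$ and $0<\gamma<1-p$. Suppose that $[u-2\gamma,u+2\gamma]$ and $[v-2\gamma,v+2\gamma]$ are disjoint subintervals of $(0,p)$ that contain no atoms. Suppose also that the supremum of $\varphi$ on the first is smaller than its infimum on the second. Then $R(p)\ge p+\gamma/30$.*

**Proof.** Take $M:=\lfloor\gamma N\rfloor$. For each $m\le M$, choose a smooth function $\chi_m$ with $|\chi_m|\le1$ that is constant near every center $z(t)$, $t\in D^M$. Its value there is $1$ if $t_m>0$, and $-1$ otherwise.

For a small $\lambda>0$, use the costs

$$\tfrac12x^2-\tfrac14\lambda\kappa\sum_{m=1}^M\chi_m(x)+h(x),\tag{12}$$

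where $h$ has the following distribution.

| $h$ | Probability |
|---|---|
| $1$ | $u$ |
| each of $h_m^+$ and $h_m^-$, for each $m\le M$ | $1/(2N)$ |
| $0$ | $v-u-M/N$ |
| $-1+\lambda\chi_m$ (*probe* $m$), for each $m\le M$ | $1/N$ |
| $-1$ (reference type) | $1-v-M/N$ |

Let $\nu_m$ be the number of copies of probe $m$ in the sample, and let $\nu:=\sum_m\nu_m$.

*The ranks.* Up to errors of $o_P(N)$, the upper zone is $[uN,(u+\gamma)N]$ and the lower zone is $[(v-\gamma)N,vN]$. The $\nu$ ranks that follow the lower zone cover $[vN,(v+\gamma)N]$, up to the same error. Hence, with probability tending to one, the hypotheses of Lemma 4.1 hold and these $\nu$ ranks have positive weights. We work on this event.

*The minimizer.* For $\lambda=0$, the minimizers are the centers given by Lemma 4.1. The terms involving $\lambda$ change the objective by a constant near each center, and by $O(\lambda)$ elsewhere. There are finitely many samples of types, so we can choose $\lambda$, depending on $N$, such that every minimizer is still one of those centers. We also take $\lambda<1/2$, and small enough that all costs have second derivative in $[1/2,3/2]$.

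It remains to determine the sign of $t_m$ at the levels of case (iv). Among the probes and the reference costs, probes with $\chi_m=1$ take the first ranks and probes with $\chi_m=-1$ take the last. Changing $t_m$ from positive to negative raises the common term in (12) by $\lambda\kappa/2$.

If $\nu_m=0$, this is the only effect on the objective. If $\nu_m\ge1$, the change also lowers the contribution of the probes by at least $\lambda\kappa$, because every positive weight is at least $\kappa$. The minimizer is therefore unique, and it has $t_m>0$ exactly for $m\in\mathcal M_1\cup\mathcal M_2$, where

$$\mathcal M_1:=\{m:\ n_m^+<n_m^-\},\qquad\mathcal M_2:=\{m:\ n_m^+=n_m^-\ge1,\ \nu_m=0\}.$$

*The bias.* At most $(v+\gamma+o_P(1))N$ sampled costs lie above the reference type, and at most $(\gamma+o_P(1))N$ lie below it. Since $v+\gamma<p<1-\gamma$, Lemma 4.2 applies.

All types in the first three rows of the table lie above the reference type, and their total frequency is $v+o_P(1)$. No probe with index in $\mathcal M_2$ was sampled. Therefore

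$$\pi-\hat\pi=\frac{|\mathcal M_2|}N+\frac1N\sum_{m\in\mathcal M_1}(1-\nu_m)+o_P(1).\tag{13}$$

Given $\nu$ and all the numbers $n_m^\pm$, the indices of the sampled probes are independent and uniform on $\{1,\dots,M\}$. Since $\nu=M+o_P(N)$, the second term in (13) is $o_P(1)$.

For each $m$, the event $\{n_m^+=n_m^-=1,\ \nu_m=0\}$ has probability

$$N(N-1)\Big(\frac1{2N}\Big)^2\Big(1-\frac2N\Big)^{N-2}\longrightarrow\frac{e^{-2}}4.$$

Changing one scenario changes the number of these events by at most two, so this number has variance $O(N)$ by the Efron–Stein inequality. Thus $|\mathcal M_2|/N\ge\gamma e^{-2}/4+o_P(1)$. Since $e^{-2}/4>1/30$, the result follows. □

The three propositions combine into the second main result.

**Theorem 4.1.** *Let $\rho$ be given by (7), let Assumption 4.1 hold, and fix $d\ge1$ and $p\in(0,1)$.*

*(a) If $\varphi$ is nonincreasing, then $R(p)=\max\{p,\alpha\}$.*

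*(b) Otherwise, $R(p)>p$.*

*Hence the threshold of rank $\lceil pN\rceil$ is asymptotically valid if and only if $\varphi$ is nonincreasing and $\alpha\le p$. The lower bounds already hold for problems in one variable, depending on $N$, whose costs are smooth with second derivative in $[1/2,3/2]$.*

**Proof.** (a) If $\alpha<1$ and $\max\{p,\alpha\}<\varepsilon<1$, the binomial sum in (8) decays exponentially in $N$. So $R(p)\le\max\{p,\alpha\}$, and this bound is trivial if $\alpha=1$. We already know that $R(p)\ge p$. If $\alpha>p$, Proposition 4.2 with $u=p$ and $v=\alpha$ gives $R(p)\ge\alpha$.

(b) If $\alpha>p$, then $\varphi$ is positive at some continuity point in $(p,1)$. It is then positive on an interval, and Proposition 4.2 applies.

Now let $\alpha\le p$. The continuity points of $\varphi$ in $(0,1)$ that are not atoms form a set of full measure. If $\varphi$ were nonincreasing on this set, it would agree almost everywhere with a nonincreasing function. So the set contains points $u<v$ with $\varphi(u)<\varphi(v)$. Since $\varphi$ is positive near $v$, we have $v<\alpha\le p$. Proposition 4.3 then applies for small $\gamma$.

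The last assertion follows from (10) and the choice of $\lambda$ in Proposition 4.3. □

## 5. Application example: choosing a risk measure

Fix $0<a<b<p<1$ and the dimension $d$, and let $N$ be large. The two theorems give the following answers for the threshold of rank $\lceil pN\rceil$. In each mixture, both components have positive weight.

| Objective | Measure $\mu$ | Universal Beta law | $R(p)$ |
|---|---|---|---|
| ES | uniform on $(0,b)$ | yes | $p$ |
| Spectral tail measure | nonincreasing density on $(0,b)$ | yes | $p$ |
| VaR | atom at $b$ | no | $p$ |
| Mixture of VaR and ES | uniform on $(0,b)$, plus atom at $b$ | no | $p$ |
| Range VaR (trimmed ES) | uniform on $(a,b)$ | no | $>p$ |
| Mixture of mean and ES | positive step density on $(0,1)$ | no | $1$ |

The range VaR tends to ES as $a\downarrow0$ and to VaR as $a\uparrow b$. Both limits are asymptotically valid, but no measure strictly between them is. Proposition 4.3 with $u=a/2$ and $v=(a+b)/2$ gives

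$$R(p)\ \ge\ p+\frac1{30}\min\Big\{\frac a4,\ \frac{b-a}4,\ 1-p\Big\}.$$

The last column of the table refers to general convex costs. With affine costs in a fixed dimension, the exceedance events are half-spaces of the coefficient vector, so the theorem of Vapnik and Chervonenkis makes every threshold asymptotically valid. The third column, by contrast, is unchanged if only portfolio problems are considered.

As an illustration, take ten assets and $N=1000$ days, as in Ramponi and Campi (2018), so that $d=9$. Assume that the daily returns are independent and have a common density. The investor may minimize any convex risk measure of the 50 worst losses, for example

$$\rho(v)=\frac1\lambda\log\Big(\frac1{50}\sum_{i=1}^{50}e^{\lambda v_{(i)}}\Big),\qquad\lambda>0.$$

The probability of exceeding the 59th largest observed loss then has exactly the $\mathrm{Beta}(59,942)$ distribution, with mean $59/1001$. If the risk measure is not convex, or is not determined by the 50 worst losses, then there is a return distribution for which the mean is strictly larger.

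## 6. Conclusions

Among symmetric, monotone and cash-additive risk measures, the probability of exceeding the $r$th largest cost has a universal law in regular convex problems of dimension $d$ exactly when the measure is convex and has depth at most $r-d$. ES is the smallest normalized member of this class. For the distortion measures of Assumption 4.1, asymptotic validity at level $p$ holds exactly when the density is nonincreasing and vanishes beyond $p$.

Two questions remain open. When the density is not nonincreasing, we have shown that $R(p)>p$ but have not found its value. We have also not extended the large-sample characterization to risk measures outside Assumption 4.1.

## References

*A complete characterization of risk functionals for conformal risk control* (2026). arXiv:2612.14483.

Acerbi, C. (2002). Spectral measures of risk: A coherent representation of subjective risk aversion. *Journal of Banking & Finance, 26*(7), 1505–1518.

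Arici, G., Campi, M. C., Carè, A., Dalai, M., & Ramponi, F. A. (2021). A theory of the risk for empirical CVaR with application to portfolio selection. *Journal of Systems Science and Complexity, 34*, 1879–1894.

Barber, R. F., Candès, E. J., Ramdas, A., & Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Annals of Statistics, 49*(1), 486–507.

Bian, M., & Barber, R. F. (2023). Training-conditional coverage for distribution-free predictive inference. *Electronic Journal of Statistics, 17*(2), 2044–2066.

Calafiore, G. C. (2026a). Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification. arXiv:2609.01355.

Calafiore, G. C. (2026b). Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351.

Campi, M. C., & Garatti, S. (2008). The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization, 19*(3), 1211–1230.

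Campi, M. C., & Garatti, S. (2011). A sampling-and-discarding approach to chance-constrained optimization: Feasibility and optimality. *Journal of Optimization Theory and Applications, 148*, 257–280.

Carè, A., Campi, M. C., & Garatti, S. (2026). Scenario approach with post-design certification of user-specified properties. arXiv:2602.15568.

Carè, A., Garatti, S., & Campi, M. C. (2015). Scenario min-max optimization and the risk of empirical costs. *SIAM Journal on Optimization, 25*(4), 2061–2080.

Cont, R., Deguest, R., & Scandolo, G. (2010). Robustness and sensitivity analysis of risk measurement procedures. *Quantitative Finance, 10*(6), 593–606.

Embrechts, P., Schied, A., & Wang, R. (2022). Robustness in the optimization of risk measures. *Operations Research, 70*(1), 95–110.

Garatti, S., & Campi, M. C. (2022). Risk and complexity in scenario optimization. *Mathematical Programming, 191*, 243–279.

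Liu, F., & Wang, R. (2021). A theory for measures of tail risk. *Mathematics of Operations Research, 46*(3), 1109–1128.

Ramponi, F. A., & Campi, M. C. (2018). Expected shortfall: Heuristics and certificates. *European Journal of Operational Research, 267*, 1003–1013.

Vapnik, V. N., & Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications, 16*(2), 264–280.

Wang, R., & Zitikis, R. (2021). An axiomatic foundation for the expected shortfall. *Management Science, 67*(3), 1413–1429.
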